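# The price of dense loadings in sparse principal component regression

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Sparse principal component regression rests on two beliefs: the phenotype depends on few genes, and its coefficient vector lies in the span of high-variance components. The usual theory links them by assuming that these components load only on the relevant genes. We ask what is lost when they load on other genes too.

**Results:** We study Gaussian regression with $n$ samples, $p\ge n$ genes, and small $\delta=s\log(p)/n$. The coefficient vector is $s$-sparse, has bounded norm, and lies in a span of eigenvectors whose eigenvalues are bounded below. The covariance is bounded above but may be singular. Let $\eta\in[0,1]$ bound the norm of the loadings outside the $s$ genes. A polynomial-time estimator that does not know $\eta$ has prediction error $O(\delta+(\delta\eta)^{2/3})$ and squared coefficient error $O(\delta+\delta^{1/3}\eta^{4/3})$. For $s\ge4$ and $p\ge Cn^2$, the corresponding minimax rates are $\delta$ and $\delta+\eta\delta^{1/2}$.

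For $n\le s^{2-\kappa}$ and polynomially large $p\ge n^{2+\kappa}$, our rates are optimal among polynomial-time estimators, assuming that sparse PCA with a negative spike and nonnegative loadings is hard. In the same regime, with $\eta\ge\sqrt\delta$, the lower bounds hold unconditionally for statistical query algorithms, up to logarithms. All lower bounds apply even when the coefficient vector lies exactly in the span of two well-separated leading components.

**Availability:** This work is theoretical. Proofs are in the Appendix.

## 1 Introduction

A transcriptomic study measures many genes on few patients and asks for two things: a rule that predicts a phenotype, and a short list of genes worth following up. The lasso supplies both when the genes are not too collinear. If $s$ of the $p$ genes matter, its squared prediction error is then of order

$$\delta=\frac{s\log p}{n}.$$

Expression measurements are often highly collinear, and without a restricted eigenvalue condition the standard guarantee deteriorates to $\delta^{1/2}$. Exhaustive search retains the rate $\delta$ but is infeasible.

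Principal component methods respond with a further belief, namely that the phenotype is carried by directions of large variance. Ding, Zentner and McDonald [1] combine this belief with sparsity in *sufficient* principal component regression (SuffPCR). If the relevant components load on only $s$ genes, then every coefficient vector in their span is $s$-sparse. One can therefore run sparse PCA and regress on its output.

Sparse loadings are sufficient for a sparse coefficient vector, but they are not necessary. A phenotype may depend on a contrast of components in which the loadings of most genes cancel. This paper determines what the sufficient condition is worth, statistically and computationally, for Gaussian designs with bounded spectrum in the high-dimensional regimes described below.

### 1.1 Recent related work

For a spiked covariance with $d$ exactly row-sparse components, [1] states a prediction bound of order $(s^2+d)\log(p)/n$, using Fantope projection and selection [2]. Newer sparse PCA algorithms for general covariances [3] still require sparse eigenvectors. Supervised principal components [4] and the principal components lasso [5] combine sparsity with alignment in other ways. We know of no matching computational bounds for that combination.

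The lasso's fast rate is usually proved under restricted eigenvalue conditions [6]. These can be avoided when the covariance has few outlying eigenvalues [7] or the support is random [8]. We assume neither. Conditional lower bounds are known for estimators required to be sparse [9,10]. The closest results to our reduction are those of Kelner et al. [11] and Buhai, Ding and Tiegel [12], who derive sample complexity lower bounds for regression from negative-spike sparse PCA. We take that starting point from them. Their results do not impose alignment with leading components or identify the rates obtained here.

Our final fitting step is an elastic net [13], analyzed through a source condition as in [14]. At $\eta=1$, that classical style of argument is enough for our upper bound. The new algorithmic ingredient is a data-driven centre for the ridge penalty, which gives the right dependence on $\eta$. It draws on the Krylov description of partial least squares [15] and on the Dantzig selector [16]. Like [17], it never computes principal components.

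### 1.2 Contributions

Let $\eta$ bound the operator norm of the loadings outside the $s$ relevant genes. We obtain the following rates for the bounded-spectrum Gaussian model of Section 3.

| Squared error | Any estimator | Polynomial time |
|---|---|---|
| Prediction | $\delta$ | $\delta+(\delta\eta)^{2/3}$ |
| Coefficients | $\delta+\eta\,\delta^{1/2}$ | $\delta+\eta^{4/3}\delta^{1/3}$ |

1. We attain the right column by convex programming. The method needs no eigengap, restricted eigenvalue condition, or knowledge of $d$ or $\eta$.
2. We prove that the left column is minimax when $s\ge4$ and $p\ge Cn^2$.
3. For $n\le s^{2-\kappa}$ and polynomially large $p\ge n^{2+\kappa}$, we prove that the right column is optimal up to constants, conditionally on Hypothesis N below. For $\eta\ge\sqrt\delta$, a statistical query bound gives the same exponents unconditionally.
4. Under the same respective conditions, we find the smallest coefficient size at which genes can be identified.

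Under the conditions of item 3, efficient minimax prediction is possible exactly when $\eta=O(\sqrt\delta)$. With unrestricted loadings, the best efficient rate is $\delta^{2/3}$.

Section 2 explains the obstruction and presents the method. Section 3 states the guarantees, and Section 4 discusses their scope.

**Notation.** The design is $X\in\mathbb R^{n\times p}$, the response is $y$, and $S=X^\top X/n$. Unmarked norms are Euclidean or operator norms, and $\|w\|_\Sigma^2=w^\top\Sigma w$. The norm $\|w\|_{(s)}$ is the Euclidean norm of the $s$ entries of $w$ largest in magnitude. We write $\bar\eta=\max(\eta,\sqrt\delta)$. Positive constants $c,C$ may change between occurrences. They depend only on $\Lambda$ below and, in Theorems 3 and 4, on the fixed exponents appearing there.

## 2 Motivation and methodology

A *model* $(\Sigma,\beta^*)$ generates independent observations

$$X_i\sim N_p(0,\Sigma),\qquad Y_i=X_i^\top\beta^*+\epsilon_i,\qquad \epsilon_i\sim N(0,1),\tag{1}$$

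with $\epsilon_i$ independent of $X_i$. Suppose $\beta^*$ is supported on a set $J$ of at most $s$ genes and belongs to the span of orthonormal eigenvectors $V\in\mathbb R^{p\times d}$ of $\Sigma$. Let $V_{J^c}$ contain the rows outside $J$. We call $\|V_{J^c}\|$ the *leakage*. It is zero in [1] and never exceeds one.

### 2.1 Alignment without sparse loadings

Call a model *two-component* if $\|\beta^*\|\le2$, the columns of $V$ are eigenvectors with eigenvalues $4$ and $2$, and every other eigenvalue lies in $(0,3/2]$. Such a model appears ideal for principal component regression. Nevertheless, it can conceal a regression problem on an arbitrary bounded, nonsingular design.

**Proposition 1.** *There is a small absolute constant $c_*>0$ with the following property. Let $0<\eta\le1$, $p\ge12$ and $p_0\le p/2$. Let $(\Gamma,\alpha)$ be a model on $p_0$ genes with*

$$0\prec\Gamma\preceq I,\qquad \|\alpha\|_0\le s-2,\qquad \alpha^\top\Gamma^{-1}\alpha\le c_*\eta^2 .$$

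*Set $\beta^*=(1,0,\alpha,0)\in\mathbb R^p$, and let $w_{\rm mid}$ denote the block of $w$ in the position of $\alpha$. There are a $2\times2$ matrix $B\succ I$, depending only on $\eta$, and covariances $\Sigma_h$, indexed by unit vectors $h\in\mathbb R^{p-p_0-2}$, such that:*

*(a) Each $(\Sigma_h,\beta^*)$ is a two-component model with leakage at most $\eta$. The upper left block of $\Sigma_h$ is $B\oplus\Gamma$, and $\|w\|_{\Sigma_h}^2\ge0.9\|w_{\rm mid}\|_\Gamma^2$ for all $w$.*

*(b) Take $n$ observations from $(\Gamma,\alpha)$. Prepend an independent $N(0,B)$ pair of genes, add the first of them to the response, and append independent $N(0,0.9)$ genes. The result is within total variation $Cn/\sqrt p+e^{-n}$ of $n$ observations from $(\Sigma_h,\beta^*)$ with $h$ uniformly random.*

The proof enforces alignment using one dense direction $h$, which is undetectable when $p\gg n^2$.

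The proposition also shows that restricting PCA to the correct genes is not enough. Take $\Gamma=I$ and $\|\alpha\|^2=c_*\eta^2$. The two leading eigenvectors of $\Sigma_{JJ}$ involve only the first two genes. Regression on them has excess risk at least $c_*\eta^2$, even with infinitely many samples.

### 2.2 An inverse Krylov chain

Suppose the eigenvalues associated with $V$ are at least one, and collect them in a diagonal matrix $L$. The vectors

$$\beta_k=8^{-k}VL^{-k}V^\top\beta^*,\qquad k\ge0,\tag{2}$$

decay geometrically, are sparse up to relative error $\eta$, and satisfy $\beta_k=8\Sigma\beta_{k+1}$. We estimate them jointly.

Let $K=\lceil\log_2n\rceil$. For $b=(b_0,\dots,b_K)$, with $b_{K+1}=0$, define

$$M(b)=\sum_{k=0}^K2^{-k}\frac{\|b_k\|_1}{\sqrt s},\qquad
R(b)=8\Big\|\frac{X^\top(y-Xb_0)}n\Big\|_{(s)}+\sum_{k=0}^K4^k\|b_k-8Sb_{k+1}\|_{(s)} .$$

Each link may be badly conditioned, but the chain as a whole is stable. An error in a low-variance direction would have to grow from link to link, which is impossible for a chain that ends at zero.

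### 2.3 The centred elastic net

Set $\lambda=C_1\sqrt{\log(p)/n}$ and $Q_\nu(w)=\|w\|_S^2+\nu\|w\|^2+\lambda\|w\|_1$. The constants $C_1$ and then $C_2$ are chosen sufficiently large.

**Algorithm 1.**

1. Compute a minimizer $\hat b$ of $M(b)+300R(b)$, and set $\tilde\beta=8S\hat b_1$.
2. For each $\nu\in\{1,2^{-1},\dots,2^{-K}\}$, compute
$$\hat\beta_\nu=\arg\min_w\ \frac1{2n}\|y-Xw\|^2+\lambda\|w\|_1+\frac\nu2\|w-\tilde\beta\|^2 .$$
3. Let $\hat\nu$ be the largest grid value $\nu$ such that $Q_{\nu'}(\hat\beta_\nu-\hat\beta_{\nu'})\le8C_2\delta/\nu'$ for all grid values $\nu'\le\nu$.
4. Return $\hat\beta=\hat\beta_{\hat\nu}$.

Steps 1 and 2 are convex programs of polynomial size, and inverse-polynomial numerical accuracy suffices. Step 3 is Lepski's rule [18]. The centre $\tilde\beta$ need not be close to $\beta^*$ in Euclidean norm. What matters is that its error is nearly orthogonal to sparse directions that the data cannot resolve.

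## 3 Theoretical guarantees

Fix $\Lambda\ge4$. We use the following assumptions.

- **A1.** The observations follow (1).
- **A2.** $\|\Sigma\|\le\Lambda$.
- **A3.** $\|\beta^*\|\le\Lambda$, and $\beta^*$ is supported on a set $J$ with $|J|\le s$.
- **A4.** $\beta^*\in\operatorname{col}(V)$, where the columns of $V$ are orthonormal eigenvectors of $\Sigma$ with eigenvalues at least one.
- **A5.** $\|V_{J^c}\|\le\eta$, where $0\le\eta\le1$.
- **A6.** $2\le n\le p$ and $\delta\le c_0$, for a sufficiently small constant $c_0$.

The number of columns of $V$ is unrestricted, and they need not be the leading eigenvectors. Assumption A5 is vacuous at $\eta=1$. Let $\mathcal P_2(\eta)$ denote the two-component models satisfying A1–A5.

**Theorem 1.** *Under A1–A6, Algorithm 1, which uses only the data, $s$ and $\Lambda$, satisfies*

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C(\delta\bar\eta)^{2/3},\qquad
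\|\hat\beta-\beta^*\|^2\le C\delta^{1/3}\bar\eta^{4/3}$$

*with probability at least $1-C/p$.*

**Theorem 2.** *(a) Under A1–A6, an exhaustive search estimator that knows $\eta$ satisfies, with probability at least $1-C/p$,*

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\delta,\qquad \|\hat\beta-\beta^*\|^2\le C\bar\eta\sqrt\delta .$$

*(b) Assume A6, $s\ge4$ and $p\ge Cn^2$. For any estimator, each of the events*

$$\|\hat\beta-\beta^*\|_\Sigma^2\ge c\delta,\qquad \|\hat\beta-\beta^*\|^2\ge c\bar\eta\sqrt\delta$$

*has probability at least $1/2$ under some model in $\mathcal P_2(\eta)$.*

The computational results concern sequences of parameters satisfying A6 and, for a fixed $\kappa\in(0,1/3]$,

$$s\to\infty,\qquad n\le s^{2-\kappa},\qquad n^{2+\kappa}\le p\le n^{1/\kappa}.\tag{3}$$

As is customary for Gaussian reductions, algorithms may use real arithmetic and sample Gaussian variables.

**Hypothesis N.** *Let $v=k^{-1/2}\mathbf 1_T$, where $T$ is a uniformly random $k$-subset of $\{1,\dots,k^2\}$. Fix $\kappa'>0$ and any sequence with $k\to\infty$, $N\le k^{2-\kappa'}$ and $k^{-1/2}\le\rho\le1$. No randomized polynomial-time test, even one given the parameters, distinguishes $N$ draws from $N(0,I)$ from $N$ draws from $N(0,I-(1-\rho)vv^\top)$ with both error probabilities tending to zero.*

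Versions of this problem appear in [11,12,19], with varying priors and parameter ranges. We need a nonnegative $v$, and we do not derive the hypothesis from planted clique. Appendix A.6 verifies the low-degree prediction for this exact version.

**Theorem 3.** *Assume Hypothesis N, A6 and (3). For every polynomial-time estimator and all sufficiently large $n$, some model in $\mathcal P_2(\eta)$ gives*

$$\|\hat\beta-\beta^*\|_\Sigma^2\ge c(\delta\bar\eta)^{2/3}\quad\text{and}\quad
\|\hat\beta-\beta^*\|^2\ge c\delta^{1/3}\bar\eta^{4/3}$$

*with probability at least $1/2$. The estimate is not required to be sparse.*

A statistical query algorithm [20] accesses the model through functions $f(X_i,Y_i)\in[0,1]$. If $f$ has mean $m$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{m(1-m)/n}\}$ of $m$. The next result needs no hardness hypothesis.

**Theorem 4.** *Assume A6, (3) and $\eta\ge\sqrt\delta$, and fix a positive integer $\ell$. For all sufficiently large $n$ and any algorithm making at most $p^\ell$ queries to $\mathrm{VSTAT}(n)$, there are a model in $\mathcal P_2(\eta)$ and a valid oracle such that, with probability at least $1/2$,*

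$$\|\hat\beta-\beta^*\|_\Sigma^2\ge c(\eta s/n)^{2/3}\quad\text{and}\quad
\|\hat\beta-\beta^*\|^2\ge c(s/n)^{1/3}\eta^{4/3}.$$

The coefficient rates also govern gene selection. Call a gene list *accurate* if its symmetric difference with $\operatorname{supp}(\beta^*)$ has size at most $s/100$.

**Corollary 1.** *Restrict to models whose nonzero coefficients have magnitude at least a given $\beta_{\min}>0$. Let $\Psi=\bar\eta\sqrt\delta$ for unrestricted procedures and $\Psi=\delta^{1/3}\bar\eta^{4/3}$ for polynomial-time procedures.*

*(a) Under A1–A6, if $s\beta_{\min}^2\ge C\Psi$, an accurate list can be found with probability at least $1-C/p$.*

*(b) Under the conditions of Theorem 2(b) or Theorem 3, respectively, if $s\beta_{\min}^2\le c\Psi$, every such procedure fails with probability at least $1/2$ on some model in $\mathcal P_2(\eta)$.*

## 4 Discussion

In the regimes covered by our lower bounds, sparse loadings have two distinct benefits. For prediction the benefit is entirely computational, since the minimax rate does not depend on $\eta$. For gene discovery it is also statistical: unrestricted loadings raise the minimax coefficient error from $\delta$ to $\sqrt\delta$.

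Our constants depend on $\Lambda$, so the results do not describe factors of diverging strength. The computational lower bounds leave open the ranges $n\gtrsim s^2$ and $p\lesssim n^2$. In the latter range, the dense direction in Proposition 1 can become detectable, and faster rates may be possible. We have not evaluated Algorithm 1 on data.

## A Proofs

### A.1 The efficient estimator

Theorem 1 rests on two lemmas. The first is a perturbed form of the log-convexity of moments, and it holds for every design. Let $R_0$ denote $R$ with $y=0$.

**Lemma 1.** *For any $\Delta=(\Delta_0,\dots,\Delta_K)$, put $a=\max_k\|\Delta_k\|$ and $H=a+M(\Delta)$. Then*

$$\max_k\max\{\|\Delta_k\|^2,\ 8\|\Delta_k\|_S^2\}\le12\,H\,R_0(\Delta).$$

*Proof.* Set $\Delta_k=0$ for $k>K$, and write

$$x_{2k}=8\|\Delta_k\|_S^2,\qquad x_{2k+1}=\|\Delta_k\|^2,\qquad \zeta_k=\|\Delta_k-8S\Delta_{k+1}\|_{(s)}.$$

Separating the $s$ largest entries of a vector $u$ from the rest gives

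$$|\langle\Delta_k,u\rangle|\le\big(\|\Delta_k\|+\|\Delta_k\|_1/\sqrt s\big)\|u\|_{(s)}\le2^kH\|u\|_{(s)} .$$

In particular, $x_0\le8H\|S\Delta_0\|_{(s)}$. Pair $\Delta_k-8S\Delta_{k+1}$ first with $\Delta_k$ and then with $\Delta_{k+1}$. Cauchy–Schwarz yields, for every $i\ge1$,

$$x_i\le\sqrt{x_{i-1}x_{i+1}}+E_i,\qquad E_{2k+1}=2^kH\zeta_k,\quad E_{2k+2}=2^{k+1}H\zeta_k .$$

Hence $x_i-x_{i-1}\le x_{i+1}-x_i+2E_i$. The sequence is eventually zero, so $x_i-x_{i-1}\le2\sum_{j\ge i}E_j$. Summing again,

$$x_i\le x_0+2\sum_jjE_j=x_0+2H\sum_k(6k+5)2^k\zeta_k\le x_0+12H\sum_k4^k\zeta_k\le12HR_0(\Delta).\qquad\blacksquare$$

**Lemma 2.** *Under A1–A6, with probability at least $1-C/p$, we have $\|X^\top\epsilon/n\|_\infty\le C\sqrt{\log(p)/n}$ and, for all $w$,*

$$|\langle\beta^*-\tilde\beta,w\rangle|\le C\sqrt{\log(p)/n}\,\|w\|_1+C\bar\eta\|w\|_S .\tag{4}$$

*Proof.* Bernstein's inequality for products of Gaussians gives the noise bound. It also gives, for each fixed $u$,

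$$\|(S-\Sigma)u\|_\infty\le C\|u\|\sqrt{\log(p)/n},\qquad \|u\|_S\le C\|u\|,\tag{5}$$

with probability at least $1-Cp^{-3}$. We apply (5) to $O(K)$ deterministic vectors.

Let $b_k^*$ be the vector $\beta_k$ from (2) with its entries outside $J$ set to zero. Then $b_0^*=\beta^*$, $\|b_k^*\|\le\Lambda8^{-k}$ and $\|\beta_k-b_k^*\|\le\eta\Lambda8^{-k}$. For $k<K$,

$$b_k^*-8Sb_{k+1}^*=(b_k^*-\beta_k)+8\Sigma(\beta_{k+1}-b_{k+1}^*)+8(\Sigma-S)b_{k+1}^* .$$

Since $\|u\|_{(s)}\le\min(\|u\|,\sqrt s\|u\|_\infty)$, this residual has $(s)$-norm at most $C\bar\eta8^{-k}$. The first term of $R(b^*)$ is at most $C\sqrt\delta$, and its last term is at most $\Lambda2^{-K}\le\Lambda/n$. Thus $R(b^*)\le C\bar\eta$.

Apply Lemma 1 to $\Delta=\hat b-b^*$. Every $b_k^*$ is supported on $J$, so $M(\hat b)\ge M(b^*)+M(\Delta)-4a$. Also $R_0(\Delta)\le R(\hat b)+R(b^*)$. Optimality of $\hat b$ therefore gives

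$$H+300R_0(\Delta)\le5a+600R(b^*).$$

Let $x^2$ be the left side of Lemma 1, so that $a\le x$. Then

$$x\le\sqrt{12HR_0(\Delta)}\le\frac{H+300R_0(\Delta)}{10}\le\frac x2+60R(b^*).$$

Consequently $\|\hat b_1-b_1^*\|_S\le C\bar\eta$. By (5), $\|\beta_1-b_1^*\|_S\le C\eta$. The identity

$$\beta^*-\tilde\beta=8(\Sigma-S)\beta_1+8S(\beta_1-\hat b_1)$$

now proves (4). $\blacksquare$

*Proof of Theorem 1.* Work on the event of Lemma 2, and let $\Delta=\hat\beta_\nu-\beta^*$ with $\nu\le1$. The first-order optimality condition implies

$$\|\Delta\|_S^2+\nu\|\Delta\|^2\le\langle X^\top\epsilon/n,\Delta\rangle-\nu\langle\beta^*-\tilde\beta,\Delta\rangle+\lambda\big(2\sqrt s\|\Delta\|-\|\Delta\|_1\big).$$

For large $C_1$, it follows that

$$\|\Delta\|_S^2+\nu\|\Delta\|^2+\tfrac\lambda2\|\Delta\|_1\le2\lambda\sqrt s\|\Delta\|+C\nu\bar\eta\|\Delta\|_S .$$

Completing squares gives, simultaneously over the grid,

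$$Q_\nu(\hat\beta_\nu-\beta^*)\le C_2(\delta/\nu+\nu^2\bar\eta^2).$$

Let $\nu_*$ be the largest grid value not exceeding $(\delta/\bar\eta^2)^{1/3}$. It is within a factor of two of that number. For $\nu\le\nu_*$, the last bound is at most $2C_2\delta/\nu$.

The function $Q_\nu$ increases with $\nu$ and satisfies $Q_\nu(u+w)\le2Q_\nu(u)+2Q_\nu(w)$. Hence $\nu_*$ passes the test in Step 3, and $\hat\nu\ge\nu_*$. Applying that test to $\hat\nu$ with $\nu'=\nu_*$ gives

$$Q:=Q_{\nu_*}(\hat\beta-\beta^*)\le20C_2\delta/\nu_*\le C(\delta\bar\eta)^{2/3}.$$

Division by $\nu_*$ gives the coefficient bound. By [21, Theorem 1], with probability at least $1-Ce^{-cn}$,

$$\|w\|_\Sigma\le4\|w\|_S+36\sqrt{\Lambda\log(p)/n}\,\|w\|_1\quad\text{for all }w.$$

Thus $\|\hat\beta-\beta^*\|_\Sigma^2\le C(Q+Q^2)\le CQ$, because $Q$ is bounded. Assumption A6 makes $e^{-cn}\le1/p$. $\blacksquare$

### A.2 Proof of Proposition 1

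We border a covariance matrix so that it has two prescribed eigenvalues, much as in the construction of Gauss–Lobatto rules [22].

Let $\tau$ be a small absolute constant and $c_*=\tau^4$. Define

$$\omega_0=\tau\eta,\qquad z=\sqrt{1-\omega_0^2},\qquad
B=\begin{pmatrix}3&z\\z&1+2z^2\end{pmatrix},\qquad \psi(x)=(x-2)(x-4).$$

Then $B\succ I$, and direct multiplication gives $\psi(B)e_1=-\omega_0^2(1,2z)^\top$. Put $\Omega=B\oplus\Gamma$ and $b=(1,0,\alpha)$, and set

$$\omega^2=-b^\top\psi(\Omega)b,\qquad g=-\frac{\psi(\Omega)b}{\omega},\qquad t=6-\frac{g^\top\Omega b}{\omega},\qquad
\tilde\Omega=\begin{pmatrix}\Omega&g\\g^\top&t\end{pmatrix}.$$

We have $\|\alpha\|^2\le\alpha^\top\Gamma^{-1}\alpha\le\tau^2\omega_0^2$, and $0\le\psi\le8$ on $[0,1]$. Therefore

$$\omega^2=\omega_0^2-\alpha^\top\psi(\Gamma)\alpha\in[(1-8\tau^2)\omega_0^2,\ \omega_0^2],$$

so we may take $\omega>0$. Moreover,

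$$g^\top\Omega^{-1}g\le\frac{5\omega_0^4+64\tau^2\omega_0^2}{\omega^2}=O(\tau^2),\qquad
t=6+\frac{-\omega_0^2(3+2z^2)+\alpha^\top\Gamma\psi(\Gamma)\alpha}{\omega^2}=1+O(\tau^2).$$

For small $\tau$, these estimates imply

$$0.9\,(\Omega\oplus1)\preceq\tilde\Omega\preceq1.1\,(\Omega\oplus1).\tag{6}$$

Let $\tilde b=(b,0)$. Since $g^\top b=\omega$, we have $\tilde\Omega\tilde b=(\Omega b,\omega)$ and

$$\psi(\tilde\Omega)\tilde b=\big(\psi(\Omega)b+\omega g,\ \ g^\top\Omega b+(t-6)\omega\big)=0 .$$

The linearly independent vectors

$$\tilde b=(1,0,\alpha,0),\qquad u=(\tilde\Omega-3I)\tilde b=(0,z,(\Gamma-3I)\alpha,\omega)$$

thus span an invariant plane with eigenvalues $4$ and $2$. The matrix $\Omega\oplus1$ has only two eigenvalues above one. By (6), all remaining eigenvalues of $\tilde\Omega$ lie in $(0,1.1]$.

Let $J$ consist of the first two coordinates and the support of $\alpha$. A unit vector $x_1\tilde b+x_2u$ has $|x_2|\le1/z\le2$. Its norm outside $J$ is at most $2(\|\Gamma\alpha\|+\omega)\le4\omega_0\le\eta$.

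To define $\Sigma_h$, identify the last coordinate of $\tilde\Omega$ with the direction $h\in\mathbb R^m$, where $m=p-p_0-2\ge p/3$. Use covariance $0.9I$ on the orthogonal complement of $h$ in $\mathbb R^m$. Together with (6), this proves (a).

By (6), subtracting $0.9$ from the last diagonal entry of $\tilde\Omega$ leaves a covariance matrix. The last $m$ columns of the design can therefore be written as $\xi h^\top+\sqrt{0.9}\,Z$. Here $Z$ is standard Gaussian, and $(Z,h)$ is independent of $\xi\in\mathbb R^n$, the other columns and $y$. The entries of $\xi$ are independent with variance at most $0.2$, so $\|\xi\|^2\le n$ except with probability $e^{-n}$.

Condition on $\xi$, the other columns and $y$. For uniform $h$, the $\chi^2$ divergence of this block from $\sqrt{0.9}\,Z$ is

$$\mathbb E_{h,h'}\exp\big(\|\xi\|^2\langle h,h'\rangle/0.9\big)-1\le\exp(\|\xi\|^4/m)-1 ,$$

where $h'$ is an independent copy of $h$. Total variation is at most one and at most the square root of this divergence, which proves (b). $\blacksquare$

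### A.3 Proof of Theorem 2

**(a)** Minimize $\|y-Xw\|^2/n+\nu\|w-\tilde\beta\|^2$ over $s$-sparse $w$, with $\nu=\sqrt\delta/\bar\eta$. Standard Gaussian tail and singular value bounds, with a union bound over supports, give

$$\langle\epsilon,Xw\rangle/n\le C\sqrt\delta\|w\|_S,\qquad \|w\|_\Sigma\le2\|w\|_S$$

for all $2s$-sparse $w$, with probability at least $1-C/p$. Let $\Delta$ be the estimation error. Comparing the objective with its value at $\beta^*$ and using (4),

$$\|\Delta\|_S^2+\nu\|\Delta\|^2\le C(\sqrt\delta+\nu\bar\eta)\|\Delta\|_S+C\nu\sqrt\delta\|\Delta\|.$$

The left side is consequently at most $C\delta$, which gives both bounds.

**(b)** Let $k=\lfloor(s-2)/2\rfloor\ge s/8$ and $q=\lfloor p/4\rfloor$. A given $k$-subset of $\{1,\dots,q\}$ shares more than $k/2$ elements with at most a fraction $2^k(k/q)^{k/2}$ of all $k$-subsets. Greedy selection thus gives a family $\mathcal T$ with pairwise intersections at most $k/2$ and $\log|\mathcal T|\ge cs\log p$. In $\mathbb R^{2q}$, put

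$$u_j=\frac{e_{2j-1}-e_{2j}}{\sqrt2},\qquad \alpha_T=\frac a{\sqrt k}\sum_{j\in T}u_j .$$

Distinct members satisfy $a^2\le\|\alpha_T-\alpha_{T'}\|^2\le2a^2$. Write $\hat\alpha=\hat\beta_{\rm mid}$.

*First family.* Take $a^2=c\delta$, $\beta^*=(0,\sqrt{1-a^2},\alpha_T,0)$ and $\Sigma=I+3e_1e_1^\top+\beta^*\beta^{*\top}$. These models belong to $\mathcal P_2(0)$. For two of them, with coefficients $\beta$ and $\beta'$, the Kullback–Leibler divergence per observation is

$$\tfrac14(1-\langle\beta,\beta'\rangle^2)+\tfrac12\|\beta-\beta'\|_\Sigma^2\le Ca^2 .$$

For small $c$, Fano's inequality gives $\|\hat\alpha-\alpha_T\|\ge a/2$ with probability at least $3/4$ for some $T$. Since $\Sigma\succeq I$, both losses are then at least $a^2/4$. This proves the prediction bound, and the coefficient bound when $\eta\le\sqrt\delta$.

*Second family.* For $\eta>\sqrt\delta$, take

$$\gamma=\sqrt\delta/\eta,\qquad a^2=c\eta\sqrt\delta,\qquad \Gamma=I-(1-\gamma)\sum_{j\le q}u_ju_j^\top .$$

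The $n$-sample divergences between the models $(\Gamma,\alpha_T)$ are at most $n\gamma a^2=cs\log p$. Fano's inequality again forces an error of at least $a/2$ with probability at least $3/4$.

Also $\alpha_T^\top\Gamma^{-1}\alpha_T=c\eta^2$, so Proposition 1 applies. Compose any estimator with the map in part (b) of that proposition. Its total variation error is at most $1/4$ when $p\ge Cn^2$. Hence $\|\hat\alpha-\alpha_T\|\ge a/2$ with probability at least $1/2$ for some $T$ and $h$. $\blacksquare$

### A.4 Proof of Theorem 3

The first family above handles $\eta\le\sqrt\delta$. Otherwise let $k=s-2$, $q=k^2$, $p_0=\lfloor p/2\rfloor$ and

$$\gamma=\Big(\frac{c_1\delta}{c_*\eta^2}\Big)^{1/3},\qquad a^2=c_*\eta^2\gamma,\qquad \sigma^2=1+a^2\gamma,\tag{7}$$

where $c_1\le c_*/8$ is small in terms of $\kappa$. Then $\gamma\le1/2$ and $a^2\gamma^2=c_1\delta$. For $v=k^{-1/2}\mathbf 1_T\in\mathbb R^{p_0}$ with $|T|=k$, consider

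$$\Gamma=I-(1-\gamma)vv^\top,\qquad \alpha=av .\tag{8}$$

Proposition 1 embeds these models in $\mathcal P_2(\eta)$. We claim that, for all large $n$, some embedded model has

$$\mathbb P(\|\hat\alpha-\alpha\|\ge a/2)\ge1/2 .\tag{9}$$

On this event the coefficient loss is at least $a^2/4$ and the prediction loss is at least $0.9\gamma a^2/4$. By (7), these are the required rates. Suppose that (9) fails for every embedded model along a subsequence. We construct a test contradicting Hypothesis N with $\rho=\gamma/\sigma^2$.

*Step 1: the conditional law of the design.* Under (8), $y\sim N(0,\sigma^2I_n)$ and

$$X_i\mid Y_i\sim N\big(a\gamma Y_iv/\sigma^2,\ I-(1-\rho)vv^\top\big).$$

Let $O$ be an orthogonal matrix, determined by $y$, with first row $y^\top/\|y\|$. Given $y$, the rows of $OX$ are independent negative-spike samples, except that the first is shifted by $\mu\mathbf 1_T$, where

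$$\mu=\frac{a\gamma\|y\|}{\sigma^2\sqrt k}.$$

With probability $1-o(1)$, $\mu^2\le4c_1\log p$. We draw $y$ ourselves and must produce this shift without knowing $T$.

*Step 2: producing the shift.* We shift every input column and hide the unwanted shifts among new columns.

Let $\phi$ be the standard normal density and $\pi_0=2q/p_0$. Since $q\le n^2$, condition (3) gives $1/(2\pi_0)\ge p^{\kappa/4}$ eventually. Let $f_1$ be the density proportional to

$$\min\{\phi(x-\mu),\ \phi(x)/(2\pi_0)\}.$$

Under $N(\mu,1)$, the variable $\log[\phi(x-\mu)/\phi(x)]$ is $N(\mu^2/2,\mu^2)$. For small $c_1$, it exceeds $(\kappa/4)\log p$ with probability at most $p^{-2}$. Thus $f_1$ is within $p^{-2}$ of $N(\mu,1)$ in total variation, and $\pi_0f_1\le\phi$. Define a density $f_0$ by

$$\phi=\pi_0f_1+(1-\pi_0)f_0 .$$

Both densities can be sampled efficiently by rejection.

Take an $n\times q$ matrix of observations from the testing problem and add $\mu$ to every entry of its first row. Draw $W\sim\mathrm{Bin}(p_0-k,\pi_0)$. Except with probability $e^{-cq}$, $W\ge q-k$. Append $W-(q-k)$ columns whose first entries have density $f_1$, and $p_0-k-W$ columns whose first entries have density $f_0$. All other new entries are standard normal, and all are drawn independently. Permute the $p_0$ columns uniformly and multiply by $O^\top$.

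Under the alternative, the $k$ planted columns have exactly the law required in Step 1 and are independent of the rest. Replacing the first entries of the other $q-k$ input columns by draws from $f_1$ costs at most $qp^{-2}$ in total variation. After that replacement, the nonplanted columns are a random ordering of a binomial number of $f_1$ columns and the complementary number of $f_0$ columns. They are therefore independent and standard Gaussian. Conditional on the permuted support, the output is within $o(1)$ of a sample from (8).

*Step 3: the test.* Apply the map of Proposition 1(b) and run the estimator. Under the alternative, $\|\hat\alpha-av\|<a/2$ with probability at least $1/2-o(1)$. Undo the permutation, retain the $q$ input coordinates, and normalize to obtain $\hat v$. If any step is undefined, use an arbitrary unit vector.

On the successful event, $\langle\hat v,v\rangle^2\ge3/4$. The variance in direction $\hat v$ is then at most $5/8$, whereas under the null it is one for every direction. Estimate this variance from $n$ fresh observations.

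Repeat the whole procedure $\lceil\log k\rceil$ times with fresh data, and reject if any estimated variance is below $0.8$. Both error probabilities tend to zero. The test runs in polynomial time and eventually uses at most $k^{2-\kappa/2}$ observations. Finally, $\rho\ge c(s/n)^{1/3}\ge k^{-1/2}$ eventually. This contradicts Hypothesis N. $\blacksquare$

### A.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* We use the pairwise correlation method of [20]. Take the embedded models (8), replacing $\delta$ by $s/n$ in (7) and choosing $c_1$ small in terms of $\kappa$ and $\ell$.

Two random supports share at least $j$ elements with probability at most $(k^2/p_0)^j\le p^{-cj}$. Combining this with concentration on the sphere and a union bound gives $p^{\ell+2}$ pairs $(v_i,h_i)$ with

$$0\le\langle v_i,v_j\rangle\le C/k,\qquad |\langle h_i,h_j\rangle|\le C\sqrt{\log(p)/p}=o(1/n)\qquad(i\ne j).$$

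Let $P_i$ be the law of one observation. Under a reference law $P_0$, let the three gene blocks have covariances $B$, $I$ and $0.9I$, let the response minus the first gene have variance $\sigma^2$, and let these four Gaussian parts be independent. Whiten each part with respect to $P_0$.

In these coordinates, $P_i$ has covariance $I+U_iDU_i^\top$. The five orthonormal columns of $U_i$ are the first two gene coordinates, the response coordinate, $v_i$ and $h_i$. The $5\times5$ matrix $D$ does not depend on $i$. Its upper left $3\times3$ block is zero, and the first three entries of its fourth column form a vector of norm $u=a\gamma/\sigma$.

The covariance of the $v_i$ and response coordinates has determinant $\gamma/\sigma^2$ and norm at most $1+a\gamma$. The inequalities (6) persist after adjoining the independent noise and changing coordinates. Since $a^2\le c_*$ is small, the eigenvalues of $I+D$ lie in $[\gamma/4,3/2]$.

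Let $\chi_{ij}=\int dP_i\,dP_j/dP_0-1$, $o_1=\langle v_i,v_j\rangle$ and $o_2=\langle h_i,h_j\rangle$. Gaussian integration gives

$$1+\chi_{ij}=\det\big(I-(DG)^2\big)^{-1/2},\qquad G=\operatorname{diag}(1,1,1,o_1,o_2).$$

Hence $\chi_{ii}\le(8/\gamma)^{5/2}\le Cn$. The determinant is a polynomial in $(o_1,o_2)$ with absolutely bounded coefficients. At $o_2=0$ it equals $(1-u^2o_1)^2-D_{44}^2o_1^2$. For $i\ne j$, small $c_1$ and large $n$, we obtain

$$|\chi_{ij}|\le C(a^2\gamma^2o_1+o_1^2+|o_2|)\le\frac1{4n}.$$

Let the oracle answer a query $f$ with its $P_0$-mean $m_0$ whenever this is valid. If it is invalid for $P_i$, whose mean is $m_i$, then

$$\operatorname{Var}_{P_0}f\le m_0(1-m_0)\le m_i(1-m_i)+|m_i-m_0|<2n(m_i-m_0)^2 .$$

Suppose this happens for $F$ indices. Sum the quantities $|m_i-m_0|$ and apply Cauchy–Schwarz in $L^2(P_0)$. This gives

$$\frac{F^2}{2n}\le CnF+\frac{F^2}{4n},$$

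so $F\le Cn^2\le Cp$.

Fix the algorithm's random seed. All but $Cp^{\ell+1}$ models then produce the same transcript and the same output. That output has $\|\hat\alpha-av_i\|<a/2$ for at most one $i$. Averaging over the seed gives a model satisfying (9), and the loss bounds follow as before. $\blacksquare$

*Proof of Corollary 1.* Thresholding an estimate at $\beta_{\min}/2$ makes at most $4\|\hat\beta-\beta^*\|^2/\beta_{\min}^2$ selection errors. This proves (a).

In each relevant lower-bound family, $a^2$ is of order $\Psi$ and $\alpha$ has $m\ge s/4$ nonzero entries. They have magnitude $a/\sqrt m$ and signs determined by position. The one remaining nonzero coefficient is at least $1/2$. The families therefore satisfy the $\beta_{\min}$ condition in (b). An accurate list would give an estimate of $\alpha$ with squared error at most $a^2/25$. Appendices A.3 and A.4 show that an error of at least $a/2$ occurs with probability at least $1/2$. $\blacksquare$

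### A.6 Low-degree evidence for Hypothesis N

By the spiked Wishart formula of [23], the squared $L^2$ norm of the degree-$D$ projection of the likelihood ratio is

$$\sum_{j\le D/2}\binom{N/2+j-1}{j}\,\mathbb E\big[(1-\rho)\langle v,v'\rangle\big]^{2j},$$

where $v'$ is an independent copy of $v$. Every factorial moment of $|T\cap T'|$ is at most one, so $\mathbb E|T\cap T'|^{2j}\le(2j)^{2j}$. For $j\ge1$, the $j$th term is therefore at most $\{4ej(N+D)/k^2\}^j$. The sum is $1+o(1)$ whenever $D(N+D)=o(k^2)$, which covers degrees up to a positive power of $k$. This supports Hypothesis N but does not prove it.
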